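# A Short Proof of the Delay Decomposition of Inventory Variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Talwai et al. (2026). For a two-tier supply chain with i.i.d. demand, that theorem expresses the retailer's inventory variance through the group delays of the factors of its ordering filter. We derive it from one expanded square, Poisson's formula and monotone convergence. For every nonzero real square-summable filter, we show that the inner factor adds exactly its group delay to the inventory variance. This needs no integrability hypothesis, and all terms are finite for admissible policies. The companion formula involving the order autocovariances holds whenever the outer factor has finite group delay, which the original hypothesis guarantees. The same identity gives explicit error bounds for the ARMA policies of that paper.

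## 1. Introduction

A retailer that spreads its response to demand over several periods can make its orders easier to forecast, but it pays for this in inventory variability. Talwai et al. (2026) measure that price by the group delay of the ordering filter. Their Theorem 3 splits the inventory variance along the inner–outer factorization of the filter. It implies that an all-pass component raises the retailer's cost without helping the supplier, and their approximation results are built on it. We call it their main theorem. Of their other two theorems, the first is quoted from Caldentey et al. (2025), and the second is revisited in Corollary 1 below.

The original proof uses de Branges–Rovnyak spaces and Toeplitz operators. The inner-factor part of the theorem can also be deduced from the formula of Richter and Sundberg (1991) for the local Dirichlet integral. Both routes rely on results about boundary behavior at a single point of the unit circle.

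Our first contribution is a proof that needs no such results. We let a fraction $1-r$ of the inventory imbalance disappear in each period. For $r<1$, the decomposition is an algebraic identity between difference quotients, and monotone convergence carries it to $r=1$. The complete argument consists of the first two proofs in the appendix.

Second, the proof needs fewer hypotheses. Two of the three original integrability conditions are dropped, and the third is used for only one of the two formulas.

Finally, the same identity replaces the Hilbert-transform estimates in the original analysis of ARMA policies.

## 2. A Two-Tier Supply Chain Model

We use the model of Caldentey et al. (2025). Demand is $D_t=d+\epsilon_t$, with independent standard Gaussian shocks. The retailer's orders and net inventory are

$$
O_t=d+\sum_{n\ge0}\psi_n\epsilon_{t-n},\qquad I^{\rm R}_t=I^{\rm R}_{t-1}+O_{t-1}-D_t .
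$$

A policy is identified with its transfer function $\psi(z)=\sum_n\psi_nz^n$. It belongs to $\mathbb H^2_{\mathbb R}$, the space of analytic functions on the unit disk $\mathbb D$ with real, square-summable Taylor coefficients.

Let $d\tau=d\lambda/2\pi$ be normalized arc length on the unit circle $\mathbb T$, where $z=e^{-i\lambda}$. For nonzero $F\in\mathbb H^2_{\mathbb R}$, set

$$
\sigma_{\rm I}^2(F)=\int_{\mathbb T}\frac{|1-zF(z)|^2}{|1-z|^2}\,d\tau\in[0,\infty],
\qquad
\sigma_{\rm S}(F)=\exp\int_{\mathbb T}\log|F|\,d\tau. \tag{1}
$$

The first quantity is the retailer's inventory variance. The second is the supplier's root mean squared forecast error, by Kolmogorov's formula. The system cost is $\mathcal C=\kappa\sigma_{\rm I}+\sigma_{\rm S}$ for a weight $\kappa>0$.

A policy is *admissible* if $\sum_n\psi_n=1$ and $\sum_{n\ge 0}(1-\sum_{k<n}\psi_k)^2<\infty$. By Parseval's identity, the last sum then equals $\sigma_{\rm I}^2(\psi)$. Throughout, $0<r<1$, limits are taken as $r\uparrow1$, and $F(1)$ denotes $\lim F(r)$.

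## 3. Prior Results and Overview of Contributions

Our proof uses two textbook facts about Hardy spaces (Rudin 1987, Chapter 17).

**Poisson's formula.** For $u\in L^1(\mathbb T)$, write

$$
P_r[u]=\int_{\mathbb T}\frac{1-r^2}{|1-rz|^2}\,u(z)\,d\tau .
$$

Then $P_r[F]=F(r)$ for every $F\in\mathbb H^2$. In particular, $P_r$ is an average against a probability density. This density equals $\sum_{k\in\mathbb Z}r^{|k|}z^k$, so the autocovariances $b_k=\sum_jF_jF_{j+k}$ of $F\in\mathbb H^2_{\mathbb R}$ satisfy

$$
f_F(r):=b_0+2\sum_{k\ge1}b_kr^k=P_r\big[|F|^2\big]. \tag{2}
$$

**Canonical factorization.** Every nonzero $\psi\in\mathbb H^2$ factors uniquely as $\psi=QBS$, where

$$
Q(z)=\exp\int_{\mathbb T}\frac{\xi+z}{\xi-z}\log|\psi(\xi)|\,d\tau(\xi),\qquad
S(z)=\exp\Big(-\int_{\mathbb T}\frac{\xi+z}{\xi-z}\,d\mu(\xi)\Big).
$$

Here $\mu$ is a finite positive singular measure, and $B$ is a unimodular constant times the Blaschke product over the zeros $a_n\in\mathbb D$ of $\psi$. The outer factor $Q$ lies in $\mathbb H^2$. The factors $B$ and $S$ are *inner*: their moduli are at most $1$ in $\mathbb D$ and equal to $1$ a.e. on $\mathbb T$.

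If $\psi$ has real coefficients, then so do its three factors. Indeed, the map $F(z)\mapsto\overline{F(\bar z)}$ fixes $\psi$ and preserves each of the three forms. Since $Q$ and $S$ have no zeros and are positive at the origin,

$$
Q(r)=\exp P_r\big[\log|Q|\big]>0,\qquad S(r)>0. \tag{3}
$$

The result to be reproved is the following. The group delay $\mathcal{GD}$ and the radial derivative $\partial_r$ are defined in Section 4.

**Theorem 1** (Talwai et al. 2026, Theorem 3). *Let $\psi=QBS\in\mathbb H^2_{\mathbb R}$ satisfy $\psi(1)=1$, and suppose that*

$$
\sum_n\frac{1-|a_n|^2}{|1-a_n|^2},\qquad
\int_{\mathbb T}\frac{d\mu(\xi)}{|1-\xi|^2},\qquad
\int_{\mathbb T}\frac{\log|Q|}{|1-z|^2}\,d\tau \tag{4}
$$

*are finite, the last as a Lebesgue integral. Then*

$$
\sigma_{\rm I}^2(\psi)=1+\mathcal{GD}(Q)+\mathcal{GD}(B)+\mathcal{GD}(S)-\tfrac12\,\partial_rf_Q(1) \tag{5}
$$

*and*

$$
\sigma_{\rm I}^2(\psi)=\sigma_{\rm I}^2(Q)+\mathcal{GD}(B)+\mathcal{GD}(S)\ \ge\ \sigma_{\rm I}^2(Q). \tag{6}
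$$

We have written $B$ and $S$ in their standard forms. Talwai et al. normalize each factor to equal $1$ at $z=1$. By (3), whenever that normalization is possible it agrees with ours.

We know of two earlier routes to these formulas.

Talwai et al. approximate the inventory filter by the de Branges–Rovnyak kernels $(1-r\psi(r)z\psi(z))/(1-rz)$. They invoke a boundary theorem of Fricain and Mashreghi (2008) for convergence, and they compute the norms with Toeplitz operators. That theory concerns symbols of modulus at most $1$, a condition that admissible policies such as $2-z$ violate.

The closest earlier mathematics is due to Richter and Sundberg (1991); see also El-Fallah et al. (2014, Chapter 7). The variance $\sigma_{\rm I}^2(\psi)$ is the local Dirichlet integral $D_1(z\psi)$, where

$$
D_1(F)=\int_{\mathbb T}\frac{|F(z)-F(1)|^2}{|z-1|^2}\,d\tau .
$$

Formula (6) is in substance the inner-factor part of their theorem, which also allows complex coefficients. The standard argument first proves the product rule $D_1(IF)=D_1(F)+|F(1)|^2D_1(I)$ for inner $I$. It then identifies $D_1(I)$ with an angular derivative through the Julia–Carathéodory theorem. A basic tool in this literature is the interior identity

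$$
P_r\big[|F-F(r)|^2\big]=P_r\big[|F|^2\big]-|F(r)|^2;
$$

see Aleman (1992) and Bahajji-El Idrissi et al. (2026).

The idea of computing at an interior point is thus common to both routes, and we take it from them. Our change is to average the *fixed* function $|1-zF|^2$, in place of a function containing $F(r)$. This has three effects.

1. Only the kernel depends on $r$, so the passage to the boundary is monotone convergence. No convergence result for kernels or difference quotients in $\mathbb H^2$ is needed.
2. The average is linear in $F(r)$, so the difference quotient defining group delay appears directly. For inner factors, its convergence is a consequence of the identity, and the Julia–Carathéodory theorem is not needed.
3. Formulas (5) and (6) both come from this one identity, and the same argument covers finite and infinite variance.

## 4. Information Delay

**Definition 1 (Group Delay).** For $F\in\mathbb H^2_{\mathbb R}$, let

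$$
\mathcal{GD}(F)=\lim_{r\uparrow1}\frac{1-F(r)}{1-r},\qquad
\partial_rf_F(1)=\lim_{r\uparrow1}\frac{1-f_F(r)}{1-r},
$$

whenever these limits exist in $[-\infty,\infty]$.

These are the radial derivatives at $1$ under the normalization $F(1)=f_F(1)=1$, which a finite limit forces. They enter the original proof in this same form.

If $F(1)=1$ and $\sum_kkF_k$ converges, then that sum equals $\mathcal{GD}(F)$, by Abel's theorem and the mean value theorem. The series cannot serve as the general definition. For an inner function, its terms tend to zero only when the function is a finite Blaschke product (Newman and Shapiro 1962).

**Example 1.**

(a) *Pure delay.* For $F=z^k$, we have $\mathcal{GD}(F)=k$, $f_F\equiv1$ and $\sigma_{\rm I}^2(F)=1+k$.

(b) *Two-period smoothing.* For $F=a+(1-a)z$, we have $\mathcal{GD}(F)=1-a$, $\partial_rf_F(1)=2a(1-a)$ and $\sigma_{\rm I}^2(F)=1+(1-a)^2$. $\diamond$

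In both cases, $\sigma_{\rm I}^2=1+\mathcal{GD}-\frac12\partial_rf(1)$. The next lemma shows that this holds for every filter, provided that the two difference quotients are combined before the limit is taken. Part (a) is a classical property of the Poisson kernel.

**Lemma 1.**

*(a) Let $u\in L^1(\mathbb T)$ be real. If $u\ge0$, or if $u/|1-z|^2$ is integrable, then*

$$
\frac{P_r[u]}{2(1-r)}\longrightarrow\int_{\mathbb T}\frac{u}{|1-z|^2}\,d\tau .
$$

*(b) For every nonzero $F\in\mathbb H^2_{\mathbb R}$,*

$$
V_F(r):=1+r\,\frac{1-F(r)}{1-r}-\frac12\,\frac{1-f_F(r)}{1-r}\ \longrightarrow\ \sigma_{\rm I}^2(F). \tag{7}
$$

*If $\sigma_{\rm I}^2(F)<\infty$, then $F(r)\to1$.*

Up to the factor $2/(1+r)$, the quantity $V_F(r)$ is the stationary variance of the damped inventory $I^{\rm R}_t=rI^{\rm R}_{t-1}+O_{t-1}-D_t$ under the policy $F$. An inner factor leaves $f_F$ unchanged, so it affects only the middle term of (7). This observation gives the main result.

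**Theorem 2.** *Let $\psi=QBS$ be any nonzero element of $\mathbb H^2_{\mathbb R}$.*

*(i) The delays $\mathcal{GD}(B)$ and $\mathcal{GD}(S)$ exist in $[0,\infty]$, and (6) holds.*

*(ii) If $\mathcal{GD}(Q)$ exists and is finite, then $\partial_rf_Q(1)$ exists in $[-\infty,\infty)$, and (5) holds.*

*(iii) If $\log|Q|/|1-z|^2$ is integrable on $\mathbb T$, then the hypothesis of (ii) is satisfied, with*

$$
\mathcal{GD}(Q)=-2\int_{\mathbb T}\frac{\log|Q|}{|1-z|^2}\,d\tau . \tag{8}
$$

*If $\psi$ is admissible, every term in the conclusions of (i) and (ii) is finite.*

Theorem 2 contains Theorem 1. Part (i) gives (6) with no use of (4). Parts (ii) and (iii) give (5) from the third condition in (4) alone. Remarks 1 and 2 in the appendix explain what the conditions in (4) do and do not guarantee when admissibility is not assumed.

Formula (8) also relates delay to the supplier's forecast error.

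**Corollary 1.** *Let $\psi=QBS$ be admissible, with $\log|Q|/|1-z|^2$ integrable, and put*

$$
c=\int_{\mathbb T}\frac{\cos\lambda}{1-\cos\lambda}\log|Q|\,d\tau .
$$

*Then*

$$
\sigma_{\rm S}(\psi)=e^{-c}\,e^{-\mathcal{GD}(Q)}\ \ge\ e^{-c}\,e^{-\mathcal{GD}(\psi)} .
$$

This is a corrected form of Theorem 2 of Talwai et al., and its proof follows their computation. Their printed statement includes the bound $\sigma_{\rm S}^2\le c\,e^{-\mathcal{GD}(Q)}$. That bound fails for $\psi=(1+z)/2$, where $\sigma_{\rm S}^2=1/4$, $\mathcal{GD}(Q)=1/2$ and $c=\log2-1/2<1/4$.

## 5. ARMA Approximations

For $\gamma>0$ and an integer $m\ge1$, put $w=(1-z)/(1+z)$ and

$$
\psi^\infty(z)=\frac{1+z}{2}\,e^{-\gamma w},\qquad
\widehat\psi^{\,m}(z)=\frac{1+z}{2}\Big(1+\frac{\gamma w}{m}\Big)^{-m}.
$$

The first is the limiting filter of Caldentey et al. (2025), and the second is its invertible ARMA approximation from Talwai et al. (2026). The inner factor $e^{-\gamma w}$ has group delay $\gamma/2$. Hence (6) and Example 1(b) give $\sigma_{\rm I}^2(\psi^\infty)=(5+2\gamma)/4$.

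The two filters have the same group delay. By (7), the gap between their inventory variances therefore depends only on their spectral densities, which can be compared pointwise.

**Proposition 1.** *For all $\gamma>0$ and $m\ge1$,*

$$
0\le\sigma_{\rm I}^2(\psi^\infty)-\sigma_{\rm I}^2(\widehat\psi^{\,m})\le\frac{\gamma^2}{4m},
\qquad
0\le\sigma_{\rm S}(\widehat\psi^{\,m})-\tfrac12e^{-\gamma}\le\frac{\gamma^2}{4m}.
$$

*Consequently, for every $\kappa>0$,*

$$
\mathcal C(\widehat\psi^{\,m})\le\frac\kappa2\sqrt{5+2\gamma}+\frac12e^{-\gamma}+\frac{\gamma^2}{4m}.
$$

Suppose that $\kappa<\sqrt5$ and that $\gamma$ solves $\kappa^2=(5+2\gamma)e^{-2\gamma}$. The first two terms on the right then form the optimal cost found by Caldentey et al. (2025), as reported in Section 3 of Talwai et al. (2026). Proposition 1 thus recovers the $O(1/m)$ rates in Proposition 2 of the latter paper, with explicit constants.

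## 6. Discussion

The delay decomposition is the limit of an algebraic identity for a damped inventory. The proof uses two features of the model. Real coefficients make $Q$ and $S$ positive on $(0,1)$, which fixes the sign of the inner factor's contribution. Independent demand lets Poisson's formula evaluate the cross term in $|1-zF|^2$ at a single point.

The second feature cannot simply be dropped. Wen et al. (2026) show that a Blaschke factor can lower inventory variance under AR(1) demand with strong negative correlation. It would be interesting to know whether damping also shortens their analysis. We have not revisited the general approximation result (Proposition 1) or the finite-memory result (Proposition 3) of Talwai et al.

## Appendix A. Proofs

**Proof of Lemma 1.** (a) For $z\in\mathbb T$, the quantity

$$
\frac{|1-rz|^2}{r}=|1-z|^2+\frac{(1-r)^2}{r}
$$

decreases to $|1-z|^2$ as $r\uparrow1$. For $u\ge0$, monotone convergence therefore gives

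$$
\frac{P_r[u]}{2(1-r)}=\frac{1+r}{2r}\int_{\mathbb T}\frac{r\,u}{|1-rz|^2}\,d\tau\longrightarrow\int_{\mathbb T}\frac{u}{|1-z|^2}\,d\tau .
$$

In the other case, apply this to the positive and negative parts of $u$.

(b) Expand the square and use Poisson's formula and (2):

$$
P_r\big[|1-zF|^2\big]=1-2rF(r)+f_F(r)=2(1-r)V_F(r).
$$

Part (a) with $u=|1-zF|^2$ now gives (7). If the limit is finite, the Cauchy–Schwarz inequality yields

$$
(1-rF(r))^2=\big|P_r[1-zF]\big|^2\le2(1-r)V_F(r)\longrightarrow0.\qquad\Box
$$

**Proof of Theorem 2.** (i) Let $F,I\in\mathbb H^2_{\mathbb R}$, with $I$ inner and $F>0$ on $(0,1)$. By (2), we have $f_{FI}=f_F$, so

$$
V_{FI}(r)=V_F(r)+rF(r)\,\frac{1-I(r)}{1-r}. \tag{A1}
$$

The last term is nonnegative because $I(r)\le1$.

First take $F=1$, for which $V_F\equiv1$. The left side of (A1) has a limit by Lemma 1(b), so $\mathcal{GD}(I)$ exists in $[0,\infty]$.

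For general $F$, letting $r\uparrow1$ in (A1) gives

$$
\sigma_{\rm I}^2(FI)=\sigma_{\rm I}^2(F)+\mathcal{GD}(I). \tag{A2}
$$

Indeed, if $\sigma_{\rm I}^2(F)<\infty$, then $rF(r)\to1$ by Lemma 1(b). If $\sigma_{\rm I}^2(F)=\infty$, then both sides are infinite, since $V_{FI}\ge V_F$.

By (3), we may apply (A2) to $(F,I)=(Q,S)$ and then to $(F,I)=(QS,B)$. This proves (6).

(ii) Take $F=Q$ in (7). The middle term of $V_Q(r)$ tends to the finite number $\mathcal{GD}(Q)$. Hence the last term also has a limit, and

$$
\sigma_{\rm I}^2(Q)=1+\mathcal{GD}(Q)-\tfrac12\,\partial_rf_Q(1). \tag{A3}
$$

Substituting (A3) into (6) gives (5).

(iii) Let $\delta$ be the right side of (8). By (3) and Lemma 1(a), we have $\log Q(r)/(1-r)\to-\delta$. Thus $Q(r)=1-\delta(1-r)+o(1-r)$, which is (8).

Finally, let $\psi$ be admissible. The three nonnegative terms in (6) have a finite sum, so each is finite. Under the hypothesis of (ii), so is $\partial_rf_Q(1)$, by (A3). $\Box$

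**Proof of Corollary 1.** On $\mathbb T\setminus\{1\}$,

$$
\frac{\cos\lambda}{1-\cos\lambda}=\frac{2}{|1-z|^2}-1 .
$$

Hence (1) and (8) give $c=-\mathcal{GD}(Q)-\log\sigma_{\rm S}(\psi)$. By Theorem 2, all three factors have finite group delay. The product rule then gives $\mathcal{GD}(\psi)=\mathcal{GD}(Q)+\mathcal{GD}(B)+\mathcal{GD}(S)\ge\mathcal{GD}(Q)$. $\Box$

**Proof of Proposition 1.** Since $\operatorname{Re}w>0$ in $\mathbb D$, both filters are bounded, so they lie in $\mathbb H^2_{\mathbb R}$. Put $u=|\psi^\infty|^2-|\widehat\psi^{\,m}|^2$ on $\mathbb T$. By (2) and (7),

$$
V_{\psi^\infty}(r)-V_{\widehat\psi^{\,m}}(r)
=r\,\frac{\widehat\psi^{\,m}(r)-\psi^\infty(r)}{1-r}+\frac{P_r[u]}{2(1-r)} .
$$

Both filters are analytic at $1$, with value $1$ and derivative $(1+\gamma)/2$. The first term on the right therefore tends to $0$.

On $\mathbb T\setminus\{-1\}$, the function $w$ is purely imaginary. Since $0\le1-(1+x)^{-m}\le mx$ for $x\ge0$,

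$$
0\le u=\frac{|1+z|^2}{4}\left[1-\Big(1+\frac{\gamma^2|w|^2}{m^2}\Big)^{-m}\right]\le\frac{\gamma^2}{4m}\,|1-z|^2 .
$$

Lemma 1 now gives the first pair of inequalities.

The rational function $\widehat\psi^{\,m}$ has no zeros in $\mathbb D$ and no poles in $\overline{\mathbb D}$. Jensen's formula therefore gives $\sigma_{\rm S}(\widehat\psi^{\,m})=\widehat\psi^{\,m}(0)=\frac12(1+\gamma/m)^{-m}$. The second pair of inequalities follows because

$$
0\le\gamma-m\log(1+\gamma/m)\le\frac{\gamma^2}{2m}
$$

and $e^{-x}$ is decreasing and $1$-Lipschitz on $[0,\infty)$. The cost bound follows from the two pairs. $\Box$

The following remarks concern the hypotheses in (4). They are not used in the proofs above.

**Remark 1 (The first two conditions).** Let $\Sigma$ and $M$ be the first two quantities in (4). If they are finite and $\psi(1)=1$, then $\mathcal{GD}(B)=\Sigma$ and $\mathcal{GD}(S)=2M$, whether or not $\psi$ is admissible. These values are classical (see Ahern and Clark 1974).

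To check them, write

$$
B(r)^2=\prod_n(1-x_n),\qquad x_n=\frac{(1-r^2)(1-|a_n|^2)}{|1-ra_n|^2}\in[0,1],\qquad X=\sum_nx_n .
$$

For $|a|\le1$, we have $|1-a|\le2|1-ra|$. Dominated convergence thus gives $X/(1-r)\to2\Sigma$ and $-\log S(r)/(1-r)\to2M$. The second limit gives $\mathcal{GD}(S)=2M$. The first gives $\mathcal{GD}(B)=\Sigma$, because $1-X\le B(r)^2\le e^{-X}$ and because $B(r)>0$ near $r=1$, by (3) and $\psi(1)=1$.

**Remark 2 (The third condition).** We read the last integral in (4) as finite, which excludes the value $-\infty$. If it equals $-\infty$ for an admissible policy, then Lemma 1(a), applied to the positive and negative parts of $\log|Q|$, gives $\mathcal{GD}(Q)=+\infty$. By (7), we then also have $\partial_rf_Q(1)=+\infty$. The right side of (5) is undefined in this case, while (6) still holds by Theorem 2(i).

The conditions in (4) do not by themselves make the variance finite. Let $\psi=Q$ be outer, with $|Q|=2^n$ when $2^{-n}\le|\lambda|\le2^{-n}+16^{-n}$ for $n\ge1$, and $|Q|=1$ elsewhere. Then $Q\in\mathbb H^2_{\mathbb R}$, and (4) holds because $\sum_nn4^{-n}<\infty$. By (8), we have $Q(1)=1$. However, $|1-zQ|\ge|Q|-1$ shows that $\sigma_{\rm I}^2(Q)$ is at least a positive multiple of $\sum_n(2^n-1)^24^{-n}=\infty$. Theorem 2 covers such filters, with both sides of (5) and of (6) equal to $+\infty$.
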